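# Robust Domain Adaptation without the Lipschitz Term: A Sharp Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust domain adaptation seeks a classifier that withstands attacks on an unlabeled target domain. The generalization bound of Yang, Lee and Kim for this problem contains a local Lipschitz term that does not decrease with the sample size. We remove this term. Any score function in the class can be repaired, using only the unlabeled target sample, into a classifier that obeys a bound with the same empirical source risk, discrepancy and joint error. If the class has ordinary Rademacher complexity $O(\sqrt{D/m})$ near the $m$ target points, the new remainder is $O(\sqrt{D\log(m/D)/m})$ for a fixed margin and number of classes. We prove a matching lower bound for all learners. The logarithm is therefore necessary, although it appears neither in supervised robust learning nor in the non-robust bound. It disappears when the risk is averaged over a randomized repair.

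## 1. Introduction

Unsupervised domain adaptation (UDA) uses $n$ labeled source examples and $m$ unlabeled target examples to learn a classifier for the target domain. In robust UDA, that classifier must also resist perturbations of size $\varepsilon$.

Yang, Lee and Kim [1] introduced the robust margin disparity discrepancy and derived from it a generalization bound, which underlies their algorithm TAROT. The bound contains the term $2\varepsilon L_f/\rho$, where $L_f$ is a local Lipschitz constant and $\rho$ is the margin. No amount of data reduces this term, and the bound is vacuous once $\varepsilon L_f\ge\rho/2$.

Recent work shows that robustness has no distribution-free statistical cost in supervised binary classification [6, 7]. The optimal agnostic learner of [7] validates its output on labeled data, which UDA does not provide on the target. In this paper, we determine the cost when these labels are missing.

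Our contributions are the following.

- We replace the Lipschitz term by a vanishing remainder, uniformly over multiclass score functions and without any continuity assumption (Theorem 1).
- We show that this remainder is optimal up to a constant for binary classification, including its logarithm (Theorem 2).
- We remove the logarithm for a randomized repair whose outcome is revealed to the attacker (Theorem 3).
- Our bounds concern a repaired classifier and measure complexity on a neighborhood of the sample. We show that neither change can be avoided (Proposition 1).

## 2. Preliminaries

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for relations that hold up to universal constants. All events considered are assumed measurable.

### 2.1. Adversarial Training

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$. Let $\mathcal F$ be a class of score functions $f:\mathcal X\to\mathbb R^C$, and let $h_f(x)=\arg\max_y f_y(x)$, with ties broken in a fixed way. The margin and the ramp loss are
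$$\mathcal M_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad \Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}.$$
Let $U(x)$ be the closed $\ell_p$ ball of radius $\varepsilon$ about $x$. Our upper bounds hold for arbitrary sets $U(x)\ni x$. For a classifier $h$ and a score function $f$, put
$$\mathcal R^{\rm rob}_{\mathcal D}(h)=\mathbb E_{\mathcal D}\sup_{z\in U(X)}\mathbb 1\{h(z)\ne Y\},\qquad \mathcal R^{(\rho)}_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\Phi_\rho(\mathcal M_f(X,Y)).$$

### 2.2. Unsupervised Domain Adaptation

We observe an i.i.d. labeled sample $\widehat{\mathcal S}$ of size $n$ from the source $\mathcal S$, and an i.i.d. sample $\widehat{\mathcal T}_X=(x_1,\dots,x_m)$ from the input marginal of the target $\mathcal T$. The discrepancy of [1] is
$$d^{{\rm rob},(\rho)}_{f,\mathcal F}(\mathcal S_X,\mathcal T_X)=\sup_{f'\in\mathcal F}\Big\{\mathbb E_{\mathcal T_X}\sup_{z\in U(X)}\Phi_\rho\big(\mathcal M_f(z,h_{f'}(X))\big)-\mathbb E_{\mathcal S_X}\Phi_\rho\big(\mathcal M_f(X,h_{f'}(X))\big)\Big\}.$$
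As in [1], let $f^*$ minimize $\mathcal R^{(\rho)}_{\mathcal S}+\mathcal R^{(\rho)}_{\mathcal T}$ over $\mathcal F$, and let $\lambda$ be the minimum. Write
$$\widehat B(f)=\mathcal R^{(\rho)}_{\widehat{\mathcal S}}(f)+d^{{\rm rob},(\rho)}_{f,\mathcal F}(\widehat{\mathcal S}_X,\widehat{\mathcal T}_X)+\lambda .$$

The empirical Rademacher complexity of a class $\mathcal G$ on $z_1,\dots,z_m$ is $\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(z_i)$. Its mean under $\mathcal D^m$ is $\mathfrak R_{m,\mathcal D}(\mathcal G)$. Let $\Pi_1\mathcal F=\{f_y:f\in\mathcal F,\,y\in\mathcal Y\}$ and $\Pi_{\mathcal H}\mathcal F=\{x\mapsto f_{h_{f'}(x)}(x):f,f'\in\mathcal F\}$.

Theorem 1 of [1] states that, with probability $1-3\delta$, every $f\in\mathcal F$ satisfies
$$\begin{aligned}\mathcal R^{\rm rob}_{\mathcal T}(h_f)\le\widehat B(f)&+\frac{2C^2}{\rho}\mathfrak R_{n,\mathcal S}(\Pi_1\mathcal F)+\frac{2C}{\rho}\mathfrak R_{n,\mathcal S}(\Pi_{\mathcal H}\mathcal F)+\frac{2C}{\rho}\mathfrak R_{m,\mathcal T}(\Pi_{\mathcal H}\mathcal F)\\&+2\sqrt{\frac{\log(2/\delta)}{2n}}+\sqrt{\frac{\log(2/\delta)}{2m}}+\frac{2\varepsilon L_f(\mathcal T_X,\varepsilon)}{\rho}.\end{aligned}\tag{1}$$
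Here $L_f(\mathcal T_X,\varepsilon)$ is the supremum of $\|f(z)-f(x)\|_1/\|z-x\|_p$ over $x$ in the target support and $z\in U(x)\setminus\{x\}$.

## 3. Related Works

The bound (1) is a robust version of the margin disparity theory of Zhang et al. [2]. Deng et al. [3] bound the robust target risk using Rademacher complexities of the adversarial loss class, and their estimates grow with the input dimension. Wang et al. [4] prove a divergence-based bound and derive the algorithm DART. These works analyze the trained hypothesis itself.

For supervised learning, Montasser, Hanneke and Srebro [5] showed that one may have to leave the hypothesis class. For binary classes of VC dimension $D$, Montasser [6] obtained the agnostic rate $\sqrt{D\log^2m/m}$ by bagging, boosting and compression. Hanneke and Shaeiri [7] obtained the optimal rate $\sqrt{D/m}$ by binomial bagging with a validated threshold. Robust learning from pseudo-labels within one domain is studied in [8, 9], and [9] uses cascades of abstaining classifiers.

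Several of our tools come from earlier work.

- The leave-one-out step in Lemma 4 adapts the argument of [7] to margins and abstention.
- The passage from weak learners to short majority votes follows [10, 5].
- We use compression bounds [11], convex-hull margin bounds [12], and covers built from small subsamples, in the spirit of [13].
- The first step of Lemma 7 is the Fourier analysis of linearity testing [14].

Differences between deterministic and randomized predictors are also studied in multi-distribution learning [15].

## 4. Proposed Method

This section states the results and describes the repair. The proofs are in Section 7.

### 4.1. Neighborhood Rademacher Complexity

Define the gain and the robust gain of $f$ by
$$\psi_f(z,y)=1-\Phi_\rho(\mathcal M_f(z,y)),\qquad a_f(x,y)=\inf_{z\in U(x)}\psi_f(z,y),$$
and let $\Psi=\{\psi_f:f\in\mathcal F\}$. For each $z$, at most one label has $\psi_f(z,y)>0$.

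**Definition 1 (Neighborhood Rademacher Complexity).** Let $\mathfrak R^\varepsilon_m(\mathcal G)$ be the supremum of the empirical Rademacher complexity of $\mathcal G$ over all sequences of $m$ points of $\bigcup_iU(x_i)$. Repetitions are allowed, and labels are arbitrary when $\mathcal G$ is defined on $\mathcal X\times\mathcal Y$. Put
$$\hat r=\mathfrak R^\varepsilon_m(\Psi)+m^{-1/2}.$$

The points are fixed before the signs and the function are chosen. Thus $\hat r$ is an ordinary, non-adversarial complexity. Lemma 2 gives
$$\hat r\le\frac{2C}{\rho}\,\mathfrak R^\varepsilon_m(\Pi_1\mathcal F)+m^{-1/2}.\tag{2}$$

### 4.2. Generalization Bound

**Theorem 1 (Lipschitz-Free Bound on the Robust Target Risk).** There are a universal constant $c$ and a deterministic map $(f,\widehat{\mathcal T}_X)\mapsto\tilde h_f$ with the following property. For all $\mathcal S,\mathcal T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
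$$\mathcal R^{\rm rob}_{\mathcal T}(\tilde h_f)\le\widehat B(f)+c\,\hat r\sqrt{\log\frac{eC}{\hat r}}+c\sqrt{\frac{\log(2/\delta)}{m}}+\sqrt{\frac{\log(2/\delta)}{2n}} .$$

The bound is uniform, so $f$ may be trained on the same data by any method. For example, take $p=2$, inputs of norm at most $b$, and bias-free ReLU networks of depth $l$ whose layerwise Frobenius norm bounds have product $W$. By (2) and [17],
$$\hat r\lesssim\frac{1+CW(b+\varepsilon)\sqrt l/\rho}{\sqrt m}.$$
The remainder tends to zero for every $\varepsilon$, at a rate independent of the width and the input dimension.

The next theorem shows that no learner achieves a remainder of smaller order.

**Theorem 2 (Matching Lower Bound).** There are universal constants $c,c'>0$ such that the following holds. Let $p\in[1,\infty]$, let $\varepsilon,\rho>0$, and let $D\ge1$ and $m\ge cD$ be integers. There are a finite class $\mathcal F$ of Lipschitz score functions on some $\mathbb R^d$, with $C=2$, and a source $\mathcal S$ with these properties.

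1. Every target sample has $\hat r\le c\sqrt{D/m}$, and $\{h_f:f\in\mathcal F\}$ has VC dimension at most $cD$.
2. For every $n$ and every possibly randomized learner that maps $(\widehat{\mathcal S},\widehat{\mathcal T}_X)$ to an arbitrary classifier $\hat h$, there is a target $\mathcal T$ with $\lambda=0$ such that, with probability at least $1/3$,
$$\mathcal R^{\rm rob}_{\mathcal T}(\hat h)\ge\min_{f\in\mathcal F}\widehat B(f)+c'\sqrt{\frac{D\log(m/D)}{m}} .$$

The same holds with the population version of $\widehat B$.

### 4.3. Two Insights

**The Lipschitz term cannot simply be deleted.** Theorem 1 changes both the classifier and the points on which complexity is measured. Each change is needed.

**Proposition 1.** For every $m,n,p$ and $\varepsilon,\rho>0$, there are binary problems with Lipschitz scores of each of the following kinds.

(a) The Rademacher terms of (1) are $O(n^{-1/2})$ and $\hat r=O(m^{-1/2})$. Yet for every sample, some $f$ has $\widehat B(f)=0$ and $\mathcal R^{\rm rob}_{\mathcal T}(h_f)\ge0.9$.

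(b) For each target in a finite family, the Rademacher terms of (1) are $O(n^{-1/2})$ and $\min_f\widehat B(f)=0$. Yet every learner has expected robust risk at least $0.45$ on some target in the family.

These examples are variants of constructions in [5].

**The logarithm comes from combining robustness with missing labels.** With target labels, the rate for binary VC classes is $\sqrt{D/m}$ [7]. When $\varepsilon=0$, the usual Rademacher bound and Lemma 6 give the complexity term $O(\hat r)$ for $h_f$ itself. In Theorem 2, one classifier must serve two target labelings that the data cannot distinguish, and overlapping balls put the two in conflict. Averaging over classifiers avoids the resulting cost.

**Theorem 3 (Randomized Repair).** There is a universal constant $c$ such that, for each $\delta\in(0,1)$, some randomized map $(f,\widehat{\mathcal T}_X)\mapsto\tilde h_f$ has the following property. For all $\mathcal S,\mathcal T$, with probability at least $1-\delta$ over the samples, every $f\in\mathcal F$ satisfies
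$$\mathbb E_{\rm repair}\,\mathcal R^{\rm rob}_{\mathcal T}(\tilde h_f)\le\widehat B(f)+c\,\hat r\sqrt{\log(eC)}+c\sqrt{\frac{\log(2/\delta)}{m}}+\sqrt{\frac{\log(2/\delta)}{2n}} .$$

This is consistent with Theorem 2, because some draws can have risk well below $\widehat B(f)$.

### 4.4. Learning Algorithm

The repair is a decision list. Its early members classify points where $f$ has a large robust margin. On points with a small margin they may abstain, but should not contradict $f$.

**Parameters.** Let $r\ge\hat r$, $\kappa=\log(eC)$ and $\tau=r\sqrt\kappa$. If $\tau>1/200$, return $h_f$. Otherwise let $J\ge1$ be the largest integer with $2^{-J}\ge100\tau$. For the levels $j=0,\dots,J$, put
$$u_j=2^{-j-1},\qquad k_j=\lceil512\,mr^2/u_j^2\rceil,\qquad s_j=J+1-j .$$
Since $mr^2\ge1$, we have
$$k_j<m,\qquad k_j\asymp m4^{-s_j}/\kappa,\qquad 2^{-J}\asymp\tau.\tag{3}$$

**Items.** An *item* is a point $x$ with one of $2C+1$ tags. The table defines when a score function $g$ *satisfies* an item at level $j$, and when a partial classifier $w:\mathcal X\to\mathcal Y\cup\{\perp\}$ *respects* it. Each condition must hold for all $z\in U(x)$.

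| Tag | $g$ satisfies the item | $w$ respects the item |
|---|---|---|
| strong $y$ | $\psi_g(z,y)\ge u_j$ | $w(z)=y$ |
| weak $y$ | $\psi_g(z,y')=0$ for all $y'\ne y$ | $w(z)\in\{y,\perp\}$ |
| free | always | always |

In both columns, the strong condition implies the weak one. The item $e^f_j(x)$ is tagged strong $y$ if $a_f(x,y)\ge u_j$, weak $y$ if $0<a_f(x,y)<u_j$, and free if $a_f(x,\cdot)=0$. Thus $f$ satisfies it.

**Voters.** For each level $j$ and finite multiset $E$ of items, fix $f_{j,E}\in\mathcal F$ satisfying all of $E$ if this is possible, and choose it arbitrarily otherwise. This choice depends only on $j$ and $E$.

For $|E|=k_j$, let $\bar\psi_E=\mathbb E\,\psi_{f_{j,E'}}$, where $E'$ keeps each member of $E$ independently with probability $1/2$. The *voter* $w_E$ maps $z$ to the least $y$ with $\bar\psi_E(z,y)\ge u_j/2$, or to $\perp$ if there is none.

**Committees.** A *committee of order $s$* consists of $64s$ voters of one level. It outputs a label if more than half of its voters output that label, and $\perp$ otherwise. It *upholds* an item if at least $3/4$ of its voters respect the item. In that case the committee respects the item too.

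A level-$j$ committee of order $s$ *fits $f$* on a list of points if its voters are built from the items $e^f_j$ of the list, and it upholds all but a $4^{-s}$ fraction of these items. Lemma 4 shows that fitting committees exist. We always take the first in a fixed order.

**Algorithm 1 (Deterministic Repair).**

1. Let $r$ be the least number $2^i/\sqrt m$, $i\ge0$, that is at least $\hat r$.
2. For $j=0,\dots,J$, let $g_j$ be a level-$j$ committee of order $s_j$ that fits $f$ on $x_1,\dots,x_m$.
3. Let $\tilde h_f(z)$ be the first label among $g_0(z),\dots,g_J(z)$, or $h_f(z)$ if all abstain.

**Algorithm 2 (Randomized Repair).** Run Algorithm 1 with two changes.

1. In step 1, replace $\hat r$ by $\hat r+\sqrt{\log(2/\delta)/(\kappa m)}$.
2. Draw $s\in\{1,\dots,J\}$ with probability $\alpha_s=2^s/(2^{J+1}-2)$. Draw $N_s=\lceil4^sk_0\kappa\rceil$ sample points with replacement. Let $g_0$ be a level-$0$ committee of order $s$ that fits $f$ on these points.

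## 5. Conclusions and Future Works

After a repair that uses no labels, the robust margin disparity discrepancy controls the robust target risk without a Lipschitz term. The optimal high-probability remainder for binary classification is $\sqrt{D\log(m/D)/m}$.

The results are statistical. The repair is not computationally efficient, and the lower bound uses a very large input dimension. Efficient repairs and the optimal dependence on $C$ remain open.

# Supplementary Material

## 6. Novelty Summarization

Three ingredients go beyond the tools credited in Section 3. **First**, a decision list over margin scales preserves the coefficient one on the ramp loss, with no cost for the number of scales (Lemma 5). **Second**, random subspaces of $\mathbb F_2^K$ give a class of VC dimension $O(D)$ on which robust adaptation requires learning about $D\log(m/D)$ bits (Theorem 2). **Third**, geometric mixing lets the extra points covered by small committees pay for the fluctuations in a chaining argument (Theorem 3).

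## 7. Theoretical Results

### 7.1. Auxiliary Lemmas

**Lemma 1 (Standard facts [16, 18, 19]).** Parts (a)–(d) concern empirical Rademacher complexity on $m$ points.

(a) Applying an $l$-Lipschitz map in each coordinate multiplies the complexity by at most $l$.

(b) The complexity of a pointwise maximum of classes is at most the sum of their complexities.

(c) The convex hull of $M$ functions into $[0,1]$ has complexity at most $\sqrt{2\log M/m}$.

(d) A class of indicators of VC dimension at most $D$, where $D\ge1$, has complexity $O(\sqrt{D/m})$.

(e) (Fano) Let $\omega$ be uniform on a finite set $\Omega$. A list of at most $l<|\Omega|$ elements computed from data $X$ contains $\omega$ with probability at most $(I(\omega;X)+\log2)/\log(|\Omega|/l)$.

**Lemma 2.** Inequality (2) holds. Moreover, if $\hat r\le r$ and $1\le k\le m$, then any $z_1,\dots,z_k\in\bigcup_iU(x_i)$ and any labels $y_1,\dots,y_k$ satisfy
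$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^k\sigma_i\psi_f(z_i,y_i)\le2r\sqrt{mk}.$$

*Proof.* For (2), we use the standard identity
$$\psi_f(z,y)=1-\Phi_\rho\Big(f_y(z)-\max_{y'}\big[f_{y'}(z)-\rho\mathbb 1\{y'=y\}\big]\Big).$$
By Lemma 1(a), the term $f_y(z)=\sum_{y'}\mathbb 1\{y'=y\}f_{y'}(z)$ has complexity at most $C\,\mathfrak R^\varepsilon_m(\Pi_1\mathcal F)$. The maximum obeys the same bound by Lemma 1(b). Since $\Phi_\rho$ is $1/\rho$-Lipschitz, (2) follows.

For the second claim, repeat each pair $l=\lfloor m/k\rfloor\ge m/(2k)$ times and pad the sequence to length $m$. A sum of $l$ signs is symmetric and has mean absolute value at least $\sqrt{l/2}$, by Khintchine's inequality. Apply Jensen's inequality to the padding signs and to the absolute values of these sums. The expectation in the statement is then at most $mr\sqrt{2/l}\le2r\sqrt{mk}$. ∎

A *scheme of length* $\ell\ge1$ is a collection of at most $e^\ell$ rules, fixed before the sample is drawn. Each rule reads the sample at no more than $\ell$ prescribed positions and returns an object. Combining the outputs of several schemes adds their lengths. We write $P\phi$ and $\widehat P\phi$ for population and sample means.

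**Lemma 3 (Compression bound, cf. [11]).** Consider an i.i.d. sample of size $m$ and a scheme of length $\ell$ that returns functions into $[0,1]$. Let $t\ge0$ and $v=(\ell+t)/m$. With probability at least $1-e^{-t}$, every output $\phi$ satisfies
$$|\widehat P\phi-P\phi|\lesssim\sqrt{v\widehat P\phi}+v .$$
In particular, $\frac12\widehat P\phi-O(v)\le P\phi\le2\widehat P\phi+O(v)$.

*Proof.* Fix a rule and condition on the points it reads. Replacing these points by fresh copies in the sample mean changes that mean by at most $\ell/m$. Bernstein's inequality therefore gives $|\widehat P\phi-P\phi|\lesssim\sqrt{vP\phi}+v$ with probability at least $1-e^{-\ell-t}$. This implies $P\phi\le2\widehat P\phi+O(v)$. Substitute this back and take a union bound over the rules. ∎

### 7.2. Proofs of the Upper Bounds

Let $P$ be the law of $(X,h_{f^*}(X))$ for $X\sim\mathcal T_X$. Let $\widehat P$ be the empirical law of the pairs $(x_i,h_{f^*}(x_i))$. These labels are used only in the analysis. Until the last paragraph of each theorem's proof, $r\ge m^{-1/2}$ is a fixed number with $\tau\le1/200$.

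**Lemma 4 (Committees).** If $\hat r\le r$, then for every $f$, $j$, $s\ge1$ and every nonempty list of sample points, some level-$j$ committee of order $s$ fits $f$ on the list.

*Proof.* Write $u=u_j$ and $k=k_j$. Take any items $e_1,\dots,e_{k+1}$ of the form $e^f_j(x)$ with $x$ in the list. Let $A$ be the set of $i$ for which the voter built from the other $k$ items does not respect $e_i$.

Fix $i\in A$, and let $e_i$ have point $x$ and label $y$. There is $z\in U(x)$ at which one of two things happens.

- The voter outputs a label $y'\ne y$. Put $v_i(g)=\psi_g(z,y')$.
- The item is strong and the voter abstains. Put $v_i(g)=u-\psi_g(z,y)$.

Draw signs $\sigma_1,\dots,\sigma_{k+1}$ and let $E'=\{e_i:\sigma_i=-1\}$. Since $f$ satisfies $E'$, so does $f_{j,E'}$. Hence $v_i(f_{j,E'})\le0$ when $\sigma_i=-1$. Given $\sigma_i=1$, the mean of $v_i(f_{j,E'})$ is at least $u/2$, by the definition of the voter. Therefore
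$$\frac{u|A|}4\le\mathbb E\sum_{i\in A}\sigma_iv_i(f_{j,E'})\le\mathbb E\sup_{g\in\mathcal F}\sum_{i\in A}\sigma_iv_i(g)\le2r\sqrt{m|A|}.$$
The last step is Lemma 2, since additive constants and fixed sign changes do not affect the expectation. Thus $|A|\le64mr^2/u^2\le k/8$.

Now take any distribution on the items of the list. By exchangeability, a voter built from $k$ independent draws respects a fresh draw with probability at least $7/8$. By the minimax theorem, some distribution on voters respects each item with probability at least $7/8$.

Draw $64s$ voters from this distribution. By Hoeffding's inequality, a given item fails to be upheld with probability at most $e^{-2s}\le4^{-s}$. Hence some outcome fits $f$. ∎

A voter is determined by a multiset of $k_j$ pairs of a position and a tag. On a prescribed list of $N\ge k_j$ positions, there are at most $\binom{3CN+k_j}{k_j}\le(4eCN/k_j)^{k_j}$ such multisets. So the level-$j$ committees of order $s$, with all possible tags, form a scheme of length
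$$64\,s\,k_j\log(4eCN/k_j).\tag{4}$$
This scheme does not depend on $f$. For $N=m$ and $s=s_j$, its length is $O(ms_j^24^{-s_j})$ by (3).

For a partial classifier $g$, define
$${\rm Fire}(g)=\{(x,y):g(U(x))=\{y\}\},\qquad{\rm Safe}(g)=\{(x,y):g(U(x))\subseteq\{y,\perp\}\}.$$
Let $\beta_f(g)$ be the fraction of the items $e^f_0(x_1),\dots,e^f_0(x_m)$ that $g$ does not respect.

**Lemma 5 (Small margins).** Fix a scheme of length $O(ms_0^24^{-s_0})$ that returns pairs $(g_0,\chi)$, where $g_0$ is a partial classifier and $0\le\chi\le\mathbb 1_{{\rm Fire}(g_0)}$. With probability at least $1-e^{-t}$, the following holds whenever $\hat r\le r$. For every output $(g_0,\chi)$ and every $f$, the decision list $h$ formed from $g_0$ and the committees $g_1,\dots,g_J$ of Algorithm 1 satisfies
$$1-\mathcal R^{\rm rob}_P(h)\ge P\chi+\widehat P\big[(1-\chi)\min\{a_f,\tfrac12\}\big]-\beta_f(g_0)-O(\tau+t/m).$$

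*Proof.* For $j\ge1$, put
$$A_j={\rm Safe}(g_0)\cap{\rm Fire}(g_j)\cap\bigcap_{1\le l<j}\big({\rm Safe}(g_l)\setminus{\rm Fire}(g_l)\big),\qquad\phi_j=(1-\chi)\mathbb 1_{A_j}.$$
The sets $A_j$ are disjoint. The list $h$ is robustly correct on each of them and on ${\rm Fire}(g_0)$. Hence
$$1-\mathcal R^{\rm rob}_P(h)\ge P\chi+\sum_{j=1}^JP\phi_j.$$

The function $\phi_j$ comes from a scheme of length $O(m\sum_{s\ge s_j}s^24^{-s})=O(ms_j^24^{-s_j})$. Apply Lemma 3 with $t+j$ in place of $t$. With probability at least $1-e^{-t}$, all $j\ge1$ satisfy
$$P\phi_j\ge2^{1-j}P\phi_j\ge2^{-j}\widehat P\phi_j-O\Big(2^{-j}s_j^24^{-s_j}+2^{-j}\,\frac{t+j}{m}\Big).$$
Since $2^{-j}4^{-s_j}=2^{-J-1}2^{-s_j}$, the error terms sum to $O(\tau+t/m)$.

Consider a sample pair $(x,y)$. Write $a=a_f(x,y)$, and let $b_l$ indicate that $g_l$ does not respect $e^f_l(x)$. We claim that
$$\sum_{j=1}^J2^{-j}\mathbb 1_{A_j}(x,y)\ge\min\{a,\tfrac12\}-u_J-\sum_{l=0}^J2^{-l}b_l.\tag{5}$$
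This is clear if $a<u_J$. Otherwise let $j\ge1$ be least with $a\ge u_j$, so that $\min\{a,\frac12\}\le2^{-j}$. If $b_l=1$ for some $l\le j$, the right side of (5) is negative. If not, the pair lies in ${\rm Fire}(g_j)$ and in ${\rm Safe}(g_l)$ for all $l\le j$. It then lies in $A_l$ for some $1\le l\le j$, which proves (5).

Multiply (5) by $1-\chi$ and average over the sample. The mean of $b_0$ is $\beta_f(g_0)$. The other subtracted terms total at most $u_J+\sum_{l\ge1}2^{-l}4^{-s_l}=O(\tau)$. ∎

**Lemma 6 (Transfer).** With probability at least $1-\delta/2$, every $f\in\mathcal F$ and every classifier $h$ satisfy
$$\mathcal R^{\rm rob}_{\mathcal T}(h)\le\widehat B(f)+\big[\mathcal R^{\rm rob}_P(h)-\widehat P(1-a_f)\big]+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Proof.* We apply the comparison behind [1, Proposition 1] to the samples. Let ${\rm err}_{\mathcal D}$ be the clean 0–1 error of $h_{f^*}$ under $\mathcal D$. Then $\mathcal R^{\rm rob}_{\mathcal T}(h)\le\mathcal R^{\rm rob}_P(h)+{\rm err}_{\mathcal T}$.

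Pointwise, we have
$$\Phi_\rho(\mathcal M_f(x,h_{f^*}(x)))\le\Phi_\rho(\mathcal M_f(x,y))+\mathbb 1\{h_{f^*}(x)\ne y\}.$$
Taking $f'=f^*$ in the discrepancy therefore gives
$$\widehat P(1-a_f)\le d^{{\rm rob},(\rho)}_{f,\mathcal F}(\widehat{\mathcal S}_X,\widehat{\mathcal T}_X)+\mathcal R^{(\rho)}_{\widehat{\mathcal S}}(f)+{\rm err}_{\widehat{\mathcal S}} .$$
Apply Hoeffding's inequality to ${\rm err}_{\widehat{\mathcal S}}$, and use ${\rm err}_{\mathcal S}+{\rm err}_{\mathcal T}\le\lambda$. ∎

**Proof of Theorem 1.** Let $\theta(v)=\min\{1,(4v-2)_+\}$. For a level-$0$ committee $g_0$ of order $s_0$, define
$$\chi=\theta\Big(\frac1{64s_0}\sum_{w\in g_0}\mathbb 1_{{\rm Fire}(w)}\Big).$$
Then $\chi\le\mathbb 1_{{\rm Fire}(g_0)}$. Also, $\chi=1$ at every sample pair with $a_f\ge\frac12$ whose item is upheld. For the committee of Algorithm 1, Lemma 5 thus gives
$$1-\mathcal R^{\rm rob}_P(\tilde h_f)\ge\widehat Pa_f-(\widehat P-P)\chi-2\cdot4^{-s_0}-O(\tau+t/m).\tag{6}$$

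Let $\Gamma$ be the supremum of $(\widehat P-P)\chi$ over all such committees built from the sample, with any tags. Denote the sample pairs by $\xi_i$, and let $\xi'_i$ be an independent copy. Let $\mathcal G$ be the class of functions $\chi$ built from the union of both samples. This class is invariant under each swap $\xi_i\leftrightarrow\xi_i'$. By Jensen's inequality and symmetrization, for $b>0$,
$$\mathbb Ee^{b\Gamma}\le\mathbb E\exp\Big(b\sup_{\chi\in\mathcal G}\frac1m\sum_i\sigma_i\big(\chi(\xi_i)-\chi(\xi'_i)\big)\Big).$$

Condition on both samples. They produce at most $M=(8eCm/k_0)^{k_0}$ voters. By Lemma 1(a) and (c), the supremum has mean at most $\bar\mu=8\sqrt{2\log M/m}$. Changing one sign changes it by at most $2/m$. The bounded differences inequality gives $\mathbb Ee^{b\Gamma}\le e^{b\bar\mu+b^2/(2m)}$. Hence $\Gamma\le\bar\mu+\sqrt{2t/m}$ with probability at least $1-e^{-t}$.

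Since $k_0\asymp mr^2$, we have $\bar\mu+\tau\lesssim r\sqrt{\log(eC/r)}$. By (6), with probability at least $1-2e^{-t}$, if $\hat r\le r$ then all $f$ satisfy
$$\mathcal R^{\rm rob}_P(\tilde h_f)-\widehat P(1-a_f)\lesssim r\sqrt{\log(eC/r)}+\sqrt{t/m}.$$
Here we used that the inequality is trivial for $t>m$.

Apply this to each $r_i=2^i/\sqrt m$ with $t_i=\log(2/\delta)+i+2$. The failure probabilities sum to less than $\delta/2$, and $\sqrt{(i+2)/m}\lesssim r_i$. The algorithm selects $r_i\in[\hat r,2\hat r]$, so Lemma 6 gives the theorem. If the selected value has $\tau>1/200$, the claimed bound exceeds $1$ for large $c$, because $\hat r\le3/2$ implies $\log(eC/\hat r)\ge\kappa/2$. ∎

**Proof of Theorem 3.** Let $\iota$ be a sequence of independent uniform indices in $\{1,\dots,m\}$, independent of the sample. For $1\le s\le J$, let $g^s$ be the level-$0$ committee of order $s$ that fits $f$ on the points given by the first $N_s$ indices. Let $h^s$ be the decision list headed by $g^s$. Algorithm 2 outputs $h^s$ with probability $\alpha_s\asymp2^s\tau$. Put
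$$\chi_s=\mathbb 1_{{\rm Fire}(g^s)},\qquad I=\mathbb 1\{a_f\ge\tfrac12\},\qquad\eta_s=\beta_f(g^s),\qquad\Delta_s=\widehat P[\chi_s(1-I)].$$
Note that $\widehat P[I(1-\chi_s)]\le\eta_s$. By (4), $g^s$ comes from a scheme of length $\ell_s\lesssim s^2k_0\kappa\asymp s^2m\tau^2$.

*Step 1: fit on the whole sample.* Fix $f$ and a sample with $\hat r\le r$. The selected points are $N_s$ independent draws from the empirical distribution. Apply Lemma 3 to these draws and to the indicator that a committee does not respect $e^f_0(x)$. With probability at least $1-e^{-t}$, we get $\eta_s\le2\cdot4^{-s}+O((\ell_s+t)/N_s)$. Integrating over $t$ gives
$$\mathbb E_\iota\,\eta_s\lesssim s^24^{-s}.\tag{7}$$

*Step 2: uniform deviations.* Now fix $\iota$, and set $\chi_0=0$. The possible pairs $(g^s,\chi_s)$, for all $s\le J$, form a scheme of length $O(J^2m\tau^2)=O(ms_0^24^{-s_0})$. Apply Lemma 5 to this scheme. For each $s$, also apply Lemma 3 with $t+s$ to the positive and negative parts of all possible differences $\chi_s-\chi_{s-1}$.

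Let $Z$ be the least $t\ge0$ for which all these conclusions hold. It depends on the sample and on $\iota$, but not on $f$. We have $\Pr(Z>t)\le2e^{-t}$, so $\mathbb Ee^{Z/2}\le3$. By Fubini's theorem and the inequalities of Markov and Jensen,
$$\mathbb E_\iota Z\le2t\quad\text{with probability at least }1-3e^{-t}\text{ over the sample}.\tag{8}$$

*Step 3: chaining.* Put $\gamma_0=1$, $\gamma_s=\Delta_s+\eta_s$ and $v_s=s^2(\tau^2+Z/m)$. Since $\widehat P|\chi_s-I|\le\gamma_s$, we have $\widehat P|\chi_s-\chi_{s-1}|\le\gamma_s+\gamma_{s-1}$. Telescoping gives
$$\Gamma:=\max_s(\widehat P-P)\chi_s\lesssim\sum_{s=1}^J\Big(\sqrt{v_s(\gamma_s+\gamma_{s-1})}+v_s\Big).$$
By the inequality of arithmetic and geometric means,
$$\Gamma\le\frac12\sum_{s=1}^J\alpha_s\gamma_s+O\Big(\sqrt{v_1}+\sum_{s=1}^J\frac{v_{s+1}}{\alpha_s}\Big)\le\frac12\sum_{s=1}^J\alpha_s\gamma_s+O\Big(\tau+\frac Z{m\tau}\Big).\tag{9}$$

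*Step 4: cancellation.* Checking the four values of $(\chi_s,I)$ shows that
$$\chi_s+(1-\chi_s)\min\{a_f,\tfrac12\}\ge a_f+\tfrac12\chi_s(1-I)-I(1-\chi_s).$$
Lemma 5 therefore gives
$$1-\mathcal R^{\rm rob}_P(h^s)\ge\widehat Pa_f+\tfrac12\Delta_s-2\eta_s-\Gamma-O(\tau+Z/m).$$
Average with the weights $\alpha_s$ and insert (9). The terms $\Delta_s$ cancel, leaving
$$\sum_s\alpha_s\mathcal R^{\rm rob}_P(h^s)-\widehat P(1-a_f)\le\frac52\sum_s\alpha_s\eta_s+O\Big(\tau+\frac Z{m\tau}\Big).$$
By (7), on the event (8) the right side has mean $O(\tau+t/(m\tau))$ over $\iota$, for every $f$.

Take a union bound over $(r_i,t_i)$ as in Theorem 1. The total failure probability is again less than $\delta/2$. The value selected by Algorithm 2 satisfies $t_i\lesssim m\tau^2$ and $\tau\le2\hat r\sqrt\kappa+2\sqrt{\log(2/\delta)/m}$. The case $\tau>1/200$ is trivial. Lemma 6 completes the proof. ∎

### 7.3. Proofs of the Lower Bounds

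#### Subspaces of $\mathbb F_2^K$

Let $q\ge8$, $K=Dq$ and $\nu=2^{-q}$. Let $\mu$ be the uniform measure on $\mathbb F_2^K$. For $\omega\ne0$, let $H_\omega=\{v:\omega\cdot v=0\}$. For $A\subseteq\mathbb F_2^K$, write $\widehat A(\omega)=\mathbb E_\mu[\mathbb 1_A(v)(-1)^{\omega\cdot v}]$.

For a tuple $\mathbf v=(v_1,\dots,v_q)$, let ${\rm sp}(\mathbf v)$ be the set of sums over nonempty subsets of its entries. Let $\pi(A)$ be the probability that ${\rm sp}(\mathbf v)\subseteq A$ for a uniform tuple. In particular, $\pi(H_\omega)=\nu$.

**Lemma 7.** If $\pi(A)\ge\frac34\nu$, then $\mu(A)\ge\frac12-2\nu$.

*Proof.* We may assume $0<\alpha:=\mu(A)\le\frac12$. Since $\pi(A)\le\alpha^{q-2}\Pr(v_1,v_2,v_1+v_2\in A)$ and $\alpha^q\le\nu$, we get
$$\tfrac34\alpha^2\le\Pr(v_1,v_2,v_1+v_2\in A)=\sum_\omega\widehat A(\omega)^3\le\alpha^3+\alpha(1-\alpha)\max_{\omega\ne0}\widehat A(\omega).$$
Hence some $\omega\ne0$ has $\widehat A(\omega)\ge\alpha/2$. Put $H=H_\omega$. Since $\widehat A(\omega)=\alpha-2\mu(A\setminus H)$, we have $\mu(A\setminus H)\le1/8$.

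Split the event ${\rm sp}(\mathbf v)\subseteq A$ according to $e=(\omega\cdot v_i)_{i\le q}$. For a fixed $e\ne0$, choose an invertible $q\times q$ matrix over $\mathbb F_2$ that sends $e$ to $(1,\dots,1)$. Applied to $\mathbf v$, it produces a uniform tuple. On this part of the event, all entries of that tuple lie in $A\setminus H$. So the nonzero values of $e$ contribute at most $2^q8^{-q}\le\nu/4$ in total.

The value $e=0$ has probability $\nu$. Thus, given $e=0$, the event has probability at least $1/2$. Given $e=0$, the $2^q-1$ subset sums are pairwise independent and uniform on $H$. Put $\beta=2\mu(H\setminus A)$. If $\beta>0$, Chebyshev's inequality shows that all these sums avoid $H\setminus A$ with probability at most $1/((2^q-1)\beta)$. Hence $\beta\le4\nu$, and $\mu(A)\ge\frac12-\frac\beta2\ge\frac12-2\nu$. ∎

For tuples $\mathbf v^1,\dots,\mathbf v^N$, let $\pi_N(A)$ be the fraction with ${\rm sp}(\mathbf v^i)\subseteq A$. Let $R_\omega=\{i\in[N]:{\rm sp}(\mathbf v^i)\subseteq H_\omega\}$.

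**Lemma 8.** There are $N=2^{4K}$ tuples such that $|\pi_N(A)-\pi(A)|\le\nu/16$ for every $A$, and $\{R_\omega:\omega\ne0\}$ has VC dimension less than $11D$.

*Proof.* Draw the tuples independently and uniformly. We have $N\nu^2\ge2^{2K}$ and $K\ge8$. By Hoeffding's inequality, the first property fails with probability at most $2^{2^K+1}e^{-N\nu^2/128}<1/2$.

Suppose that $11D$ indices are shattered, and single out $8D$ of them. For each singled-out $i$, choose $\omega_i$ such that $R_{\omega_i}$ contains all the shattered indices except $i$. These $8D$ vectors are linearly independent. Indeed, all of them except $\omega_i$ annihilate $\mathbf v^i$, while $\omega_i$ does not. They also all annihilate the remaining $3D$ tuples.

The probability that any $8D$ independent vectors annihilate any $3D$ of the tuples is at most
$$2^{8DK}\,N^{3D}\,2^{-24D^2q}=2^{-4D^2q}<1/2 .$$
Hence both properties hold for some choice of tuples. ∎

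#### From graphs to score functions

The vertices $v$ of any finite graph can be placed at points $x_v\in\mathbb R^d$ so that adjacent vertices are at $\ell_p$ distance $2\varepsilon$ and all other pairs are farther apart.

- For $p<\infty$, take the edge-incidence vectors, add private coordinates until all have the same number (at least two) of ones, and rescale.
- For $p=\infty$, take the rows of the distance matrix with off-diagonal entries $2\varepsilon$ on edges and $4\varepsilon$ elsewhere.

We identify $v$ with $x_v$ and take $\mathcal X=\mathbb R^d$. The balls of two vertices meet exactly when the vertices are adjacent.

Choose $0<\zeta<\varepsilon$ so that nonadjacent vertices are more than $2\varepsilon+2\zeta$ apart. Let $b_v:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ on $U(x_v)$, and zero at distance at least $\varepsilon+\zeta$ from $x_v$. Name the two labels $+$ and $-$. For a nonempty vertex set $Q$, put
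$$f_Q=\Big(\rho\big(2\max_{v\in Q}b_v-1\big),\ 0\Big).$$
At $x_v$, this function predicts $+$ if $v\in Q$ and $-$ otherwise, with margin $\rho$. The same label and margin hold throughout $U(x_v)$ if $v\in Q$, or if $v$ has no neighbor in $Q$.

**Proof of Theorem 2.** Let $q$ be the least positive integer with $m4^{-q}\le Dq/1000$. Taking $m/D$ above a universal constant makes $q$ as large as needed. By minimality of $q$,
$$\frac K{8000}\le m\nu^2\le\frac K{1000},\qquad\nu\asymp\sqrt{\frac{D\log(m/D)}m}.$$

*The class.* Take the tuples of Lemma 8. The vertex set is the disjoint union $V=\mathbb F_2^K\sqcup[N]\sqcup\{o,o'\}$. The set $\mathbb F_2^K$ is a clique, and each $i\in[N]$ is adjacent to the elements of ${\rm sp}(\mathbf v^i)$. There are no other edges.

Let $\mathcal F$ consist of $f_V$, $f_{\{o\}}$ and the functions $f_\omega:=f_{\{o,o'\}\cup R_\omega}$ for $\omega\ne0$. The source is the point mass at $(o,+)$.

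The bumps at $[N]\cup\{o,o'\}$ have disjoint supports. So at each $z\in\mathbb R^d$, the first coordinate of $f_\omega(z)$ is an affine function, with slope at most $2\rho$, of a single bit $\mathbb 1\{i\in R_\omega\}$. By Lemma 8 and Lemma 1(a) and (d), these coordinates have complexity $O(\rho\sqrt{D/m})$ on any $m$ points. The three other members of $\Pi_1\mathcal F$ add $O(\rho/\sqrt m)$. Thus (2) gives $\hat r\lesssim\sqrt{D/m}$. The single-bit description also bounds the VC dimension of $\{h_f\}$ by $11D+2$. This proves part 1.

*The targets.* For $\omega\ne0$, define weights on $V$ by
$$W_\omega(v)=2^{-K}\big(1-16\nu(-1)^{\omega\cdot v}\big),\quad W_\omega(i)=\frac1N,\quad W_\omega(o')=w_1:=\frac32+4\nu,\quad W_\omega(o)=0 .$$
The target marginal is $W_\omega/8$ together with an atom of mass $w_0=1-(2+w_1)/8$ at $o$. For $y\in\{+,-\}$, the target $\mathcal T_{\omega,y}$ labels $o$ by $+$ and every other vertex by $y$. Either $f_V$ or $f_{\{o\}}$ shows that $\lambda=0$. The observed data do not depend on $y$.

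*The value of the bound.* All source terms in $\widehat B$ vanish. The robust gain $a_{f_\omega}(x,h_{f'}(x))$ equals $1$ on the following sets:

- $\{o,o'\}\cup R_\omega$, if $f'=f_V$;
- $\{o\}\cup([N]\setminus R_\omega)\cup(\mathbb F_2^K\setminus H_\omega)$, if $f'=f_{\{o\}}$;
- $\{o,o'\}\cup(\mathbb F_2^K\setminus H_\omega)$, for every other $f'$.

We have $|W_\omega(R_\omega)-\nu|\le\nu/16$ and $W_\omega(\mathbb F_2^K\setminus H_\omega)=\frac12+8\nu$. So each of the three sets has weight at least $w_1+\frac{15}{16}\nu$.

Since $m\nu^2$ is large, Hoeffding's inequality shows that, with probability at least $0.95$, none of their empirical masses is more than $\nu/128$ below its mean. In that case
$$\widehat B(f_\omega)\le1-w_0-\tfrac18\big(w_1+\tfrac{14}{16}\nu\big).\tag{10}$$
The population version of (10) always holds.

*A successful classifier nearly identifies $\omega$.* For a classifier $h$, let $V^+$ and $V^-$ be the sets of vertices other than $o$ on whose balls $h$ is constantly $+$ and constantly $-$. These sets are disjoint, and no edge joins them. Call $h$ *good for $\omega$* if both have $W_\omega$-weight greater than $w_1+\frac{13}{16}\nu$. Put $A=\mathbb F_2^K\setminus(V^+\cup V^-)$, which depends only on $h$.

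Suppose that $h$ is good for $\omega$. One of the two sets, say $V'$, misses the clique. Call the other $V''$. Since $[N]$ has weight $1<w_1$, the set $V'$ contains $o'$ and more than $\frac{13}{16}\nu N$ indices. All neighbors of these indices lie in $A$. Hence $\pi_N(A)\ge\frac{13}{16}\nu$, and Lemmas 8 and 7 give $\mu(A)\ge\frac12-2\nu$.

On the other hand, $V''\subseteq[N]\cup(\mathbb F_2^K\setminus A)$, so $w_1<2-W_\omega(A)$. This reads
$$\mu(A)-16\nu\widehat A(\omega)<\tfrac12-4\nu .$$
It follows that $\widehat A(\omega)>1/8$. By Parseval's identity, each classifier is good for at most $64$ values of $\omega$.

*The sample does not identify $\omega$.* Let $\omega$ be uniform among the nonzero vectors. Compare each target marginal with the one whose clique weights are all $2^{-K}$. The $\chi^2$-divergence is $(16\nu)^2/8=32\nu^2$, and it bounds the Kullback–Leibler divergence. The mutual information between $\omega$ and the data is thus at most $32m\nu^2\le0.032K$. By Lemma 1(e), for large $K$,
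$$\Pr(\hat h\text{ is good for }\omega)\le\frac{0.032K+\log2}{\log((2^K-1)/64)}\le0.1 .$$

Fix an $\omega$ for which this probability is at most $0.1$. For one of the two labels $y$, we then have $W_\omega(V^y)\le w_1+\frac{13}{16}\nu$ with probability at least $0.45$. On that event,
$$\mathcal R^{\rm rob}_{\mathcal T_{\omega,y}}(\hat h)\ge1-w_0-\tfrac18\big(w_1+\tfrac{13}{16}\nu\big).$$
Together with (10), this gives a gap of at least $\nu/128$ with probability at least $0.4$. ∎

**Proof of Proposition 1.** Let $M=10m$.

(a) Take the bipartite graph that joins each $i\in[M]$ to every subset $A\subseteq[M]$ containing it. Let $\mathcal F=\{f_{\{A\}}:A\subseteq[M]\}$. Let both domains be uniform on $[M]$ with label $-$.

All functions of $\mathcal F$ agree on the support. There $\Pi_1\mathcal F$ has two elements and $\Pi_{\mathcal H}\mathcal F$ has one, which bounds the terms of (1). The bumps at the subset vertices have disjoint supports, so $\hat r=O(m^{-1/2})$ as in the preceding proof.

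Let $A$ be the set of points missing from the target sample. Then $\widehat B(f_{\{A\}})=0$. However, every point of $A$ can be attacked, and $|A|\ge0.9M$.

(b) Take $M$ disjoint edges $\{v_i,v_i'\}$ and one isolated vertex, which carries the source with label $-$. For $A\subseteq[M]$, let $\mathcal T_A$ be uniform on the pairs $(v_i,+)$ for $i\in A$ and $(v'_i,-)$ for $i\notin A$.

Let $\mathcal F$ consist of the functions $f^A=(\rho(2\max_ib^A_i-1),0)$, where $b^A_i=b_{v_i}$ for $i\in A$ and $b^A_i(z)=(1-\|z-x_{v_i}\|_p/\varepsilon)_+$ otherwise. All these functions agree at every vertex, which bounds the terms of (1) as in (a). Under $\mathcal T_A$ we have $\widehat B(f^A)=0$.

Choose $A$ uniformly. If edge $i$ is not sampled, its label is uniform and independent of the learner's output. The prediction at the midpoint of that edge is then wrong with probability $1/2$. At least $0.9M$ edges are not sampled, so the expected robust risk is at least $0.45$ for some $A$. ∎
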